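\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\def\tto{\rightrightarrows}
\def\R{\mathbb R}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\ox{\bar x}
\def\oy{\bar y}
\def\op{\bar p}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{\operatorname{dist}}
\def\haus{\operatorname{haus}}
\def\h{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\bf\large Coincidence Points beyond the Covering Constant:\\ Singular Values as Exact Solvability Thresholds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} A theorem of Arutyunov, Mordukhovich, and Zhukovskiy solves the parameterized problem $F(x)\cap G(x,p)\ne\emptyset$ when the Lipschitz modulus of $G$ is less than the covering constant of $F$. For a smooth mapping $F$ between Hilbert spaces, this constant is the least singular value $s_1$ of the derivative. We determine how large the Lipschitz modulus may be when $G$ is small in size. For arbitrary closed values of $G$, the exact threshold is the second smallest singular value $s_2$. It is $s_3$ if the values meet open balls in path-connected sets, $s_4$ if these intersections are simply connected, and so on through all the singular values. Neither convexity nor compactness is assumed, and the error bound does not depend on the Lipschitz modulus. The main tool is an intermediate value theorem for parameterized coincidence points in Banach spaces. It also applies to nonsmooth generalized equations and to some mappings with zero covering constant.}

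\section{Introduction and Opening Discussions}\label{intro}

This paper concerns the solvability of {\em parameterized coincidence point problems}
\begin{equation}\label{cp}
F(x)\cap G(x,p)\ne\emptyset,
\end{equation}
where $F\colon X\tto Y$ and $G\colon X\times P\tto Y$ are multifunctions, $X$ and $Y$ are Banach spaces, and $P$ is a topological space. Up to the sign of $G$, this is a generalized equation with two set-valued terms. Let $\oy\in F(\ox)\cap G(\ox,\op)$. Working in Asplund spaces, Arutyunov, Mordukhovich, and Zhukovskiy \cite[Theorem~3.1]{amz} obtained solutions to \eqref{cp}, with a linear error bound, for all $p$ near $\op$. Besides closedness and semicontinuity, they require $G(\cdot,p)$ to be Lipschitz-like with a modulus
\begin{equation}\label{old}
\ell<\widehat\alpha(F,\ox,\oy),
\end{equation}
where $\widehat\alpha$ is the {\em covering constant} of $F$.

If $F$ is a smooth mapping between Hilbert spaces, then $\widehat\alpha$ is the first of the singular values $s_1\le s_2\le\ldots$ of $\nabla F(\ox)$. Condition \eqref{old} cannot simply be omitted. Indeed, for $\ell>s_1$ there is a unit vector $v$ such that
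\begin{equation}\label{cancel}
G(x,p):=\big\{\oy+\big(\la F(x)-\oy,v\ra+p\big)v\big\},\quad p\in\R,
\end{equation}
is $\ell$-Lipschitzian in $x$ near $\ox$, and then \eqref{cp} has no solutions for $p\ne0$. However, this perturbation cancels an entire component of $F$, and so it is as large as that component. Many perturbations, such as rapidly oscillating errors, are small in size although their Lipschitz moduli are not small. This suggests the following question.

\medskip
{\em How large may $\ell$ be if the set-valued perturbation $G$ is small in size?}
\medskip

For closed convex values in finite dimensions, Kakutani's fixed point theorem shows that $\ell$ is irrelevant when $s_1>0$. There is no such theorem for general closed values \cite{str}, and one might expect the covering constant to remain the limit for them. We show that it does not. For every smooth $F$ with $s_1>0$, the answer is as follows.
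\begin{center}
\begin{tabular}{l|c}
closed values of $G$ & threshold for $\ell$\\ \hline
arbitrary & $s_2$\\
with path-connected intersections with open balls & $s_3$\\
with $(k-1)$-connected intersections with open balls & $s_{k+2}$\\
convex, or singletons & $\sup_j s_j$
\end{tabular}
\end{center}
Below the threshold, all sufficiently small perturbations admit solutions. Above it, some arbitrarily small ones admit none. For example, if $F(x)=(\ve x_1,x_2,\ldots,x_n)$ with $0<\ve<1$ and $n\ge2$, then \eqref{old} requires $\ell<\ve$, while small closed-valued perturbations admit solutions for every $\ell<1$.

The gain of one singular value in the first row has a topological reason. Solutions to \eqref{cp} need not have a continuous selection in $p$, a point emphasized in \cite[Section~4]{amz}. We prove that the solution set over a parameter interval nevertheless obeys the intermediate value theorem. Thus one scalar equation can be solved by a change of sign, and covering is needed only for the remaining ones. Each further degree of connectedness of the values takes care of exactly one more equation.

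Earlier results are of two kinds. The metric ones \cite{aaz,amz,cn}, including the semiregularity theorem for sums in \cite{cfk}, allow general values but impose \eqref{old} or its analog. The radius theorems \cite{dlr,gk} show that this bound is exact for preserving metric regularity, which is a stronger demand than solvability. The topological results, from \cite{em} to the recent paper \cite{rou}, need no Lipschitz bound but rely on compactness together with convexity or acyclicity. For single-valued perturbations, the last row of the table is essentially classical, in view of Darbo's theorem \cite{dar} and Kakutani's example \cite{kak}. To our knowledge, the other rows are new. Techniques borrowed from selection and continuation theory are credited where they are used.

Section~\ref{prel} introduces the relevant classes of sets and proves a selection lemma. Section~\ref{sec:ivt} contains the intermediate value theorem. The main existence result is derived in Section~\ref{sec:main}, and its exactness is established in Section~\ref{sec:sharp}. Section~\ref{sec:ge} treats nonsmooth generalized equations and degenerate mappings, while Section~\ref{conc} lists the remaining questions.

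\section{Tools from Variational Analysis and Topology}\label{prel}

All normed spaces are real, and $B_Z(z,r)$ is the closed ball in $Z$ with center $z$ and radius $r$. A multifunction $\Gamma$ is {\em $\ell$-Lipschitzian} if $\haus(\Gamma(x),\Gamma(u))\le\ell\|x-u\|$, where $\haus$ is the Hausdorff distance. In a Hilbert space, $\Pi_r$ denotes the metric projection onto the ball of radius $r$ about the origin; it is $1$-Lipschitzian. A mapping $F$ is {\em strictly differentiable} at $\ox$ with derivative $A$ if, for each $\ve>0$, the difference $F-A$ is $\ve$-Lipschitzian near $\ox$.

The {\em singular values} of a bounded linear operator $A\colon X\to Y$ between nonzero Hilbert spaces are counted from below:
\begin{equation*}
s_j:=\inf_{E\subset Y,\ \dim E=j}\ \max\big\{\|A^*y\|\;\big|\;y\in E,\ \|y\|=1\big\},\qquad s_\infty:=\sup_j s_j.
\end{equation*}
Here $E$ runs over linear subspaces, and $s_j=\infty$ if $j>\dim Y$. If $A$ is the strict derivative of $F$ at $\ox$, then $s_1=\widehat\alpha(F,\ox,F(\ox))$; see \cite[Theorems~1.57 and 4.1]{m06}.

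Given $\beta>0$, let $Y_1$ be the spectral subspace of $AA^*$ for the interval $[0,\beta^2)$, and let $Y_0:=Y_1^\perp$. We call $Y=Y_0\oplus Y_1$ the {\em splitting at level $\beta$} and write $\pi_0,\pi_1$ for the orthogonal projections. Since $\|A^*y\|\le\beta\|y\|$ on $Y_1$ and $\|A^*y\|\ge\beta\|y\|$ on $Y_0$, we have
\begin{equation}\label{split}
\beta<s_j\Longrightarrow\dim Y_1<j,\qquad\beta>s_j\Longrightarrow\dim Y_1\ge j.
\end{equation}

For a Banach space $Z$ and an integer $k\ge0$, let $\C_k(Z)$ consist of the nonempty closed sets $C\subset Z$ with the following property: for every open ball $D\subset Z$ and every $0\le j<k$, each continuous mapping of the $j$-sphere into $C\cap D$ extends to a continuous mapping of the $(j+1)$-ball into $C\cap D$. Thus $\C_0(Z)$ contains {\em all} nonempty closed sets, while $\C_1(Z)$ contains those whose nonempty intersections with open balls are path-connected. The classes decrease with $k$, contain the nonempty closed convex sets, and are invariant under translations and dilations.

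Conditions of this type come from geometric approximation theory; see Tsar'kov \cite{ts} for their relation to continuous selections. The next lemma is in the spirit of that work and of Michael's finite-dimensional selection theorem \cite{mic}. We prove it because the exact distance estimate is essential below.

\begin{Lemma}{\bf(nearly best continuous selections).}\label{sel}
Let $Q$ be a compact triangulable space of dimension $d\le k$, let $\Gamma\colon Q\to\C_k(Z)$ be continuous in the Hausdorff distance, and let $z\colon Q\to Z$ be continuous with $\dist(z(\theta);\Gamma(\theta))<r$ on $Q$. Then $\Gamma$ has a continuous selection $\zeta$ such that $\|\zeta-z\|_\infty<r$.
\end{Lemma}
{\bf Proof}. We use induction on $d$, the case $d=0$ being obvious. Let $d\ge1$ and $\rho:=\max_Q\dist(z(\theta);\Gamma(\theta))<r$. We first construct, for any $\ve>0$, a continuous mapping $\tilde z\colon Q\to Z$ with
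\begin{equation}\label{approx}
\|\tilde z-z\|_\infty\le\rho+4\ve\quad\mbox{and}\quad\dist\big(\tilde z(\theta);\Gamma(\theta)\big)\le2\ve\ \mbox{ on }Q.
\end{equation}
Triangulate $Q$ so that the oscillations of $z$ and $\Gamma$ on each simplex are less than $\ve$. By induction, $\Gamma$ has a continuous selection $\zeta$ on the $(d-1)$-skeleton with $\|\zeta-z\|_\infty<\rho+\ve$ there. Fix a $d$-simplex $\Delta$ and a point $\theta_0\in\Delta$. The induction hypothesis for the constant multifunction $\Gamma(\theta_0)$ gives a continuous mapping $\zeta'\colon\partial\Delta\to\Gamma(\theta_0)$ at distance less than $\ve$ from $\zeta$.

Both $\zeta$ and $\zeta'$ map $\partial\Delta$ into the open ball $D$ with center $z(\theta_0)$ and radius $\rho+3\ve$. Since $d\le k$, we can extend $\zeta'$ over $\Delta$ with values in $\Gamma(\theta_0)\cap D$. Inserting the linear homotopy from $\zeta$ to $\zeta'$ on a collar of $\partial\Delta$, we get an extension of $\zeta$ over $\Delta$ whose values lie in $D$ and within $\ve$ of $\Gamma(\theta_0)$. Doing this for each $\Delta$ yields \eqref{approx}.

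Now repeat the construction with $\ve,\ve/2,\ve/4,\ldots$, each time starting from the mapping just obtained. The resulting sequence converges uniformly to a selection of $\Gamma$ within $\rho+12\ve$ of $z$. It remains to take $\ve<(r-\rho)/12$. \h

\section{Intermediate Value Theorem for Coincidence Points}\label{sec:ivt}

In this section, the parameter ranges over a closed Euclidean ball $T\subset\R^{k+1}$ of positive radius with boundary $S$. A continuous mapping $b\colon S\to\R^{k+1}\setminus\{0\}$ is {\em essential} if it is not homotopic to a constant in $\R^{k+1}\setminus\{0\}$. For instance, $b(t)=t$ is essential when $T$ is centered at the origin. For $k=0$, being essential means having opposite signs at the two endpoints of $T$.

\begin{Theorem}{\bf(intermediate values on coincidence sets).}\label{ivt}
Let $U\subset X$ and $V\subset Y$ be nonempty closed subsets of Banach spaces, and let $\Phi,\Psi\colon U\times T\tto V$. Suppose that for some $\alpha>\ell\ge0$ and $c\ge0$ the following hold:
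\begin{itemize}
\item[\bf(H1)] The sets $H(y,t):=\{x\in U\mid y\in\Phi(x,t)\}$, $(y,t)\in V\times T$, belong to $\C_k(X)$, and
\[\haus\big(H(y,t),H(y',t')\big)\le\alpha^{-1}\|y-y'\|+c\|t-t'\|.\]
\item[\bf(H2)] The values of $\Psi$ belong to $\C_k(Y)$, and
\[\haus\big(\Psi(x,t),\Psi(x',t')\big)\le\ell\|x-x'\|+c\|t-t'\|.\]
\end{itemize}
Put $\Sigma:=\{(x,y,t)\mid y\in\Phi(x,t)\cap\Psi(x,t)\}$. If $h\colon\Sigma\to\R^{k+1}$ is continuous and
\begin{equation}\label{bd}
\la h(x,y,t),b(t)\ra\ge0\ \mbox{ for all }(x,y,t)\in\Sigma\mbox{ with }t\in S
\end{equation}
for some essential mapping $b$, then $h$ vanishes at a point of $\Sigma$.
\end{Theorem}

The Lipschitz condition in $y$ in (H1) is the inverse form of the covering property of $\Phi(\cdot,t)$. Step~1 below runs the usual successive approximations in a space of continuous mappings, as was done for set-valued contractions in \cite{gms,ric}. Step~3 is a continuation argument akin to that of Frigon and Granas \cite{fg}. We lift only the sphere $S$, and never the ball $T$. This is what allows $T$ to have one more dimension than Lemma~\ref{sel} permits.

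\medskip\noindent
{\bf Proof}. We may assume that $\ell>0$. Call a pair of continuous mappings $\xi\colon S\to U$ and $\eta\colon S\to V$ a {\em lift} of a continuous mapping $\tau\colon S\to T$ if $(\xi,\eta,\tau)$ maps $S$ into $\Sigma$.

\medskip\noindent
{\em Step~1: correction of approximate lifts.} Let continuous mappings $\xi_0\colon S\to U$ and $\eta_0\colon S\to V$ satisfy
\[
\dist\big(\xi_0;H(\eta_0,\tau)\big)<\delta\quad\mbox{and}\quad\dist\big(\eta_0;\Psi(\xi_0,\tau)\big)<\delta\quad\mbox{on }S.
\]
Set $a_0=a_0':=\delta$, $a_{n+1}:=a_n'/\alpha$, and $a_{n+1}':=\ell a_n$. Lemma~\ref{sel} successively gives continuous selections $\xi_{n+1}$ of $H(\eta_n,\tau)$ and $\eta_{n+1}$ of $\Psi(\xi_n,\tau)$ with
\[
\|\xi_{n+1}-\xi_n\|_\infty<a_n,\qquad\|\eta_{n+1}-\eta_n\|_\infty<a_n'.
\]
Indeed, by (H1) and (H2) these estimates imply $\dist(\xi_{n+1};H(\eta_{n+1},\tau))<a_{n+1}$ and $\dist(\eta_{n+1};\Psi(\xi_{n+1},\tau))<a'_{n+1}$, which permits the next step. Both $a_n$ and $a_n'$ are multiplied by $\ell/\alpha<1$ every two steps. Hence $(\xi_n,\eta_n)$ converges uniformly. As the values of $H$ and $\Psi$ are closed, the limit $(\xi,\eta)$ is a lift of $\tau$, and
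\begin{equation}\label{corr}
\|\xi-\xi_0\|_\infty+\|\eta-\eta_0\|_\infty\le\frac{2+\alpha^{-1}+\ell}{1-\ell/\alpha}\,\delta.
\end{equation}
Taking constant $\xi_0,\eta_0$ and a large $\delta$ shows that every $\tau$ has a lift.

\medskip\noindent
{\em Step~2: the space of lifts.} Fix $t_0\in S$ and put $\tau_\lambda(\theta):=(1-\lambda)\theta+\lambda t_0$ for $\lambda\in[0,1]$. Let $\M$ be the set of triples $m=(\lambda,\xi,\eta)$ such that $(\xi,\eta)$ is a lift of $\tau_\lambda$. Since $\Sigma$ is closed, $\M$ is complete in the metric
\[
d(m,m'):=|\lambda-\lambda'|+\|\xi-\xi'\|_\infty+\|\eta-\eta'\|_\infty.
\]
For $\lambda'>\lambda$, a lift of $\tau_\lambda$ satisfies the assumptions of Step~1 for $\tau_{\lambda'}$ with $\delta=(1+c\operatorname{diam}T)(\lambda'-\lambda)$. By \eqref{corr}, there is a constant $M>0$ such that for all $m=(\lambda,\xi,\eta)\in\M$ and $\lambda'\in(\lambda,1]$ we can find
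\begin{equation}\label{move}
m'=(\lambda',\xi',\eta')\in\M\quad\mbox{with}\quad d(m,m')\le M(\lambda'-\lambda).
\end{equation}

\noindent
{\em Step~3: continuation.} Suppose that $h$ has no zeros. Each $m\in\M$ then defines a mapping $h_m:=h\circ(\xi,\eta,\tau_\lambda)\colon S\to\R^{k+1}\setminus\{0\}$. If $m_n\to m$ and $\theta_n\to\theta$, then $h_{m_n}(\theta_n)\to h_m(\theta)$. Since $S$ is compact, it follows that $h_{m_n}\to h_m$ uniformly. Therefore, the homotopy class of $h_m$ is locally constant in $m$, and the set
\[
\M_0:=\big\{m\in\M\;\big|\;h_m\mbox{ is essential}\big\}
\]
is both open and closed in $\M$.

A segment joining two nonzero vectors with nonnegative inner product misses the origin. Hence \eqref{bd} shows that $h_m$ is homotopic to $b$ when $\lambda=0$, and to the constant $b(t_0)$ when $\lambda=1$. Thus $\M_0$ is nonempty and $\lambda<1$ on $\M_0$. Applying Ekeland's variational principle to the bounded continuous function $-\lambda$ on the complete space $\M_0$, we find $m\in\M_0$ such that
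\[
\lambda'-\lambda\le\frac{d(m,m')}{2M}\quad\mbox{for all }m'\in\M_0.
\]
If $\lambda'>\lambda$ is close enough to $\lambda$, the point $m'$ from \eqref{move} belongs to the open set $\M_0$. Then $\lambda'-\lambda\le(\lambda'-\lambda)/2$, a contradiction. \h

\section{Solvability beyond the Covering Constant}\label{sec:main}

We begin with a global statement for linear operators.

\begin{Proposition}{\bf(coincidence points with linear operators).}\label{lin}
Let $A\colon X\to Y$ be a bounded linear operator between Hilbert spaces. Let $\Gamma\colon X\to\C_k(Y)$ be $\ell$-Lipschitzian with $\Gamma(x)\subset B_Y(0,\kappa\|x\|+\omega)$ for all $x$, where $\kappa,\omega\ge0$. If $\kappa<s_1$ and $\ell<s_{k+2}$, then there exists $x\in X$ such that
\[
Ax\in\Gamma(x)\quad\mbox{and}\quad\|x\|\le\frac{\omega}{s_1-\kappa}.
\]
\end{Proposition}
{\bf Proof}. Take the splitting at a level $\beta\in(\ell,s_{k+2})$. Then $\dim Y_1\le k+1$ by \eqref{split}. Since $s_1>0$, the operator $R:=A^*(AA^*)^{-1}$ is a right inverse of $A$. The identity $\|Ry\|^2=\la(AA^*)^{-1}y,y\ra$ gives
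\[
\|Ry\|\le\|y\|/s_1\ \mbox{ on }Y,\qquad\|Ry\|\le\|y\|/\beta\ \mbox{ on }Y_0.
\]
It suffices to find $y\in\Gamma(Ry)$. Indeed, $x:=Ry$ then satisfies $Ax\in\Gamma(x)$ and $s_1\|x\|\le\|y\|\le\kappa\|x\|+\omega$.

If $Y_1=\{0\}$, then $\Gamma\circ R$ is a contraction with nonempty closed values, and so it has a fixed point \cite{cn}. Otherwise, choose $\rho>\omega/(1-\kappa/s_1)$, put $U:=Y_0$, $V:=Y$, $T:=B_{Y_1}(0,\rho)$, and define
\[
\Phi(w,t):=w+Y_1,\qquad\Psi(w,t):=\Gamma\big(R(w+t)\big),\qquad h(w,y,t):=t-\pi_1y.
\]
Here $H(y,t)=\{\pi_0y\}$ is $1$-Lipschitzian, while $\Psi$ is Lipschitzian in $t$ and has modulus $\ell/\beta<1$ in $w$. Thus (H1) and (H2) hold with $\dim Y_1-1\le k$ in place of $k$.

Let us verify \eqref{bd} for $b(t)=t$. If it fails at some $(w,y,t)\in\Sigma$ with $\|t\|=\rho$, then $\|\pi_1y\|>\|t\|$. Since $\pi_0y=w$, orthogonality yields
\[
\|w+t\|<\|y\|\le\frac{\kappa}{s_1}\|w+t\|+\omega.
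\]
Hence $\|w+t\|<\rho=\|t\|$, which is impossible as $w\perp t$. Theorem~\ref{ivt} now provides a zero of $h$, at which $y=w+t$ and so $y\in\Gamma(Ry)$. \h

Returning to \eqref{cp}, we impose the following assumptions on $G$, with some neighborhoods $U$ of $\ox$ and $O$ of $\op$ and numbers $\ell,\kappa\ge0$:
\begin{itemize}
\item[\bf(A1)] $G(x,p)\in\C_k(Y)$ for all $(x,p)\in U\times O$.
\item[\bf(A2)] $G(\cdot,p)$ is $\ell$-Lipschitzian on $U$ for each $p\in O$.
\item[\bf(A3)] $G(x,p)\subset B_Y\big(\oy,\kappa\|x-\ox\|+\omega(p)\big)$ on $U\times O$, where $\omega\colon O\to[0,\infty)$ is continuous at $\op$ and $\omega(\op)=0$.
\end{itemize}
Assumption (A3), which is absent from \cite{amz}, expresses smallness in size. For $\kappa=0$, it says that $G(\cdot,p)$ shrinks uniformly to $\{\oy\}$ as $p\to\op$.

\begin{Theorem}{\bf(existence of coincidence points below $s_{k+2}$).}\label{main}
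Let $F\colon X\to Y$ be a mapping between Hilbert spaces that is strictly differentiable at $\ox$, let $\oy=F(\ox)$, and let $s_j$ be the singular values of $A:=\nabla F(\ox)$. Suppose that {\rm(A1)--(A3)} hold with
\[
\kappa<s_1\quad\mbox{and}\quad\ell<s_{k+2}.
\]
Then, given any $\alpha\in(\kappa,s_1)$, for all $p$ in some neighborhood of $\op$ there is $\sigma(p)\in X$ with
\begin{equation}\label{est}
F\big(\sigma(p)\big)\in G\big(\sigma(p),p\big)\quad\mbox{and}\quad\|\sigma(p)-\ox\|\le\frac{\omega(p)}{\alpha-\kappa}.
\end{equation}
If the values of $G$ are convex, it suffices that $\kappa<s_1$ and $\ell<s_\infty$.
\end{Theorem}
{\bf Proof}. Assume that $\ox=0$ and $\oy=0$. Pick $\ve\in(0,s_1-\alpha)$ with $\ell+\ve<s_{k+2}$. Choose $r>0$ such that $B_X(0,r)\subset U$ and $F-A$ is $\ve$-Lipschitzian on this ball. For $p\in O$ with $\omega(p)\le(\alpha-\kappa)r$, define
\[
\Gamma(x):=G(\Pi_rx,p)-(F-A)(\Pi_rx),\quad x\in X.
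\]
This multifunction satisfies the assumptions of Proposition~\ref{lin} with the constants $\ell+\ve$, $\kappa+\ve$, and $\omega(p)$. Hence $Ax\in\Gamma(x)$ for some $x$ with
\[
\|x\|\le\frac{\omega(p)}{s_1-\kappa-\ve}\le\frac{\omega(p)}{\alpha-\kappa}\le r.
\]
Thus $\Pi_rx=x$, and $\sigma(p):=x$ satisfies \eqref{est}. Closed convex values satisfy (A1) for every $k$, which proves the last assertion. \h

As in \cite[Theorem~5.1]{amz}, the error bound controls the {\em optimal value function}
\[
\mu(p):=\inf\big\{\varphi(x,p)\;\big|\;F(x)\in G(x,p)\big\}.
\]
If $\mu(\op)=\varphi(\ox,\op)$ and $\varphi$ is upper semicontinuous at $(\ox,\op)$, then \eqref{est} and the inequality $\mu(p)\le\varphi(\sigma(p),p)$ show that $\mu$ is upper semicontinuous at $\op$.

\section{Exactness of the Thresholds}\label{sec:sharp}

The perturbation \eqref{cancel} shows that Theorem~\ref{main} fails whenever $\kappa$ and $\ell$ both exceed $s_1$. We now prove that its bound on $\ell$ is exact for {\em every} $F$, even when $\kappa=0$. The construction starts from the classical fixed point free multifunction whose values are arcs growing into a full circle; cf.\ \cite{str}. We need a version in each dimension that has values in $\C_k$ and a Lipschitz modulus close to one.

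Let $E$ be a $(k+2)$-dimensional subspace of a Hilbert space $Y$, with unit sphere $S_E$. A {\em cap} is a nonempty intersection of $S_E$ with a closed half-space of $E$. Singletons and the whole sphere are caps.

\begin{Lemma}{\bf(connectedness of caps).}\label{caps}
Every cap $C$ belongs to $\C_k(Y)$.
\end{Lemma}
{\bf Proof}. An open ball $D\subset Y$ meets $S_E$ in a set of the form $\{u\in S_E\mid\la u,a\ra>c\}$. Thus every nonempty compact subset of $C\cap D$ lies in $C\cap C'$ for some cap $C'\subset D$. It suffices to show that $C\cap C'$ is contractible or homotopy equivalent to a sphere of dimension at least $k$.

This is clear if one of the two caps is $S_E$, so let both be proper. If $C\cup C'\ne S_E$, the stereographic projection from a point outside the union takes the caps to closed balls or points of $\R^{k+1}$, whose intersection is convex. If $C\cup C'=S_E$, project from a point outside $C$. Then $C$ becomes a closed ball, $S_E\setminus C'$ becomes an open ball contained in it, and $C\cap C'$ becomes their difference. Moving along rays from the center of the open ball deformation retracts this difference onto the outer $k$-sphere. \h

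\begin{Lemma}{\bf(almost nonexpansive mappings without fixed points).}\label{free}
For each $\delta\in(0,1]$ there is a $(1+5\delta)$-Lipschitzian multifunction $\Gamma\colon E\tto B_E(0,3)$ that has compact values in $\C_k(Y)$ and no fixed points.
\end{Lemma}
{\bf Proof}. Put $C(w):=S_E$ for $\|w\|\le1$, and
\[
C(w):=\big\{u\in S_E\;\big|\;\angle(u,-w)\le\pi\max\{0,2-\|w\|\}\big\}\quad\mbox{for }\|w\|\ge1.
\]
The Hausdorff distance between two caps is at most the angle between their centers plus the difference of their angular radii. For $\|w\|,\|w'\|\ge1$, this gives
\[
\haus\big(C(w),C(w')\big)\le\frac\pi2\|w-w'\|+\pi\|w-w'\|\le5\|w-w'\|.
\]
Since $C(\cdot)$ is constant on the unit ball, it is $5$-Lipschitzian on $E$. Define
\[
\Gamma(w):=\Pi_2w+\delta C(w).
\]
In view of Lemma~\ref{caps}, only the absence of fixed points remains to be checked. If $\|w\|\le2$, all points of $\Gamma(w)$ are at distance $\delta$ from $w$. If $\|w\|>2$, then $\Gamma(w)$ is the single point $(2-\delta)w/\|w\|\ne w$. \h

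\begin{Theorem}{\bf(failure of solvability above $s_{k+2}$).}\label{sharp}
Let $F\colon X\to Y$ be any mapping between Hilbert spaces that is strictly differentiable at $\ox$, and let $\oy=F(\ox)$, $P=[0,1]$, and $\op=0$. If $\ell>s_{k+2}$, then there is a compact-valued multifunction $G$ satisfying {\rm(A1)--(A3)} with $\kappa=0$ and $\omega(p)=3p$ such that
\[
F(x)\notin G(x,p)\quad\mbox{for all }x\in X\mbox{ and }p>0.
\]
If $\ell>s_\infty$, then $G$ can be chosen single-valued.
\end{Theorem}
{\bf Proof}. Pick $s_{k+2}<\beta<\beta'<\ell$ and $\delta\in(0,1]$ with $(1+5\delta)\beta'\le\ell$. By \eqref{split}, the splitting at level $\beta$ admits a subspace $E\subset Y_1$ of dimension $k+2$. The orthogonal projection $\pi_E$ satisfies $\|\pi_E\nabla F(\ox)\|\le\beta$. Hence $f(x):=\pi_E(F(x)-\oy)$ is $\beta'$-Lipschitzian on a neighborhood $U$ of $\ox$. With $\Gamma$ from Lemma~\ref{free}, set
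\begin{equation}\label{bad}
G(x,p):=\oy+p\,\Gamma\big(f(x)/p\big)\ \mbox{ for }p>0,\qquad G(x,0):=\{\oy\}.
\end{equation}
Then (A1)--(A3) hold as claimed. If $F(x)\in G(x,p)$ with $p>0$, then $F(x)-\oy$ lies in $E$ and thus equals $f(x)$. This makes $f(x)/p$ a fixed point of $\Gamma$, which is impossible.

If $\ell>s_\infty$, take $\beta>s_\infty$ above. Then $Y_1$ contains a closed subspace $E$ with an orthonormal basis $e_1,e_2,\ldots$. Let $J$ be the shift $e_i\mapsto e_{i+1}$, and use in \eqref{bad} Kakutani's mapping \cite{kak}
\[
\Gamma(w):=\delta\big(1-\|\Pi_1w\|\big)e_1+J\Pi_1w.
\]
It is $(1+\delta)$-Lipschitzian with values in the unit ball. All coordinates of a fixed point $w$ would be equal to $\delta(1-\|w\|)$. This forces both $w=0$ and $\|w\|=1$, so there are no fixed points. \h

The same construction shows that Theorem~\ref{ivt} fails for parameter balls of dimension $k+2$: take $U=V=E$, $T=B_E(0,2)$, $\Phi(x,t)=\{x\}$, $\Psi(x,t)=C(t)$, $h=-y$, and $b(t)=t$. It also explains why balls enter the definition of $\C_k$. For $k=0$, the values in \eqref{bad} are points, arcs, and circles. Therefore, path-connectedness of the values alone does not raise the threshold above $s_2$.

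\section{Generalized Equations and Degenerate Mappings}\label{sec:ge}

For an invertible matrix of order at least $k+2$, the number $s_{k+2}$ is the largest covering constant that can be reached by adding a matrix of rank at most $k+1$. In this form, the sufficiency part extends to nonsmooth multifunctions in Banach spaces.

Following Robinson \cite{rob}, we call $F\colon X\tto Y$ {\em strongly regular} at a point $(\ox,\oy)$ of its graph, with modulus $L$, if there are neighborhoods $U_0$ of $\ox$ and $V_0$ of $\oy$ such that $y\mapsto F^{-1}(y)\cap U_0$ is single-valued and $L$-Lipschitzian on $V_0$. We call $F$ {\em open at} $(\ox,\oy)$ if it takes neighborhoods of $\ox$ to neighborhoods of $\oy$. Problem \eqref{cp} is {\em stably solvable} if for each $r>0$ it has a solution in $B_X(\ox,r)$ for all $p$ sufficiently close to $\op$.

\begin{Theorem}{\bf(solvability via finite-rank corrections).}\label{ge}
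Let $F\colon X\tto Y$ act between Banach spaces, let $\oy\in F(\ox)$, and let $G$ satisfy {\rm(A1)--(A3)} with $\kappa=0$. Let $K\colon X\to Y$ be a nonzero bounded linear operator of rank at most $k+1$ such that $F+K$ is strongly regular at $(\ox,\oy+K\ox)$ with modulus $\alpha^{-1}$, where $\alpha>\ell$. Then \eqref{cp} is stably solvable in each of the following cases:

{\bf(i)} $F$ is strongly regular at $(\ox,\oy)$ with some modulus $L$, however large. In this case, there are solutions with $\|\sigma(p)-\ox\|\le L\omega(p)$ for $p$ near $\op$.

{\bf(ii)} $k=0$, and $F$ is open at $(\ox,\oy)$.
\end{Theorem}
{\bf Proof}. Assume that $\ox=0$ and $\oy=0$. Let $q\colon V_0\to U_0$ be the Lipschitzian localization of $(F+K)^{-1}$, so that $q(0)=0$. Equip $E:=K(X)$ with an inner product and put
\[
b(t):=t-Kq(t),\quad t\in E\cap V_0.
\]
Then $b(0)=0$ and $b(t)\in F(q(t))$. We claim that every neighborhood of the origin in $E$ contains a Euclidean ball $T$ on whose boundary $b$ is essential.

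In case (i), the equality $b(t)=b(t')$ for small $t,t'$ implies $q(t)=q(t')$, and hence $t=t'$. On a small sphere about the origin, the homotopy $b(t)-b(-\lambda t)$, $\lambda\in[0,1]$, therefore has no zeros. It joins $b$ to an odd mapping, which is essential by Borsuk's antipodal theorem.

In case (ii), write $E=\R v$. By openness, there are arbitrarily small $\lambda>0$ and $x_\pm\in X$ with $\pm\lambda v\in F(x_\pm)$. For $t_\pm:=\pm\lambda v+Kx_\pm$, we get $q(t_\pm)=x_\pm$ and $b(t_\pm)=\pm\lambda v$. Thus the segment $T$ joining $t_-$ to $t_+$ is as claimed.

Now fix $r>0$ with $U':=B_X(0,r)\subset U\cap U_0$, and $\rho\in(0,\alpha r/2]$ with $B_Y(0,2\rho)\subset V_0$. Take $T\subset B_Y(0,\rho)$ from the claim. For $p\in O$ with $\omega(p)\le\rho$, put $V:=B_Y(0,\omega(p))$ and define on $U'\times T$
\[
\Phi(x,t):=\big(F(x)+Kx-t\big)\cap V,\qquad\Psi(x,t):=G(x,p).
\]
Then $H(y,t)=\{q(y+t)\}$, and so (H1) and (H2) hold. On $\Sigma$, the mapping $h(x,y,t):=t-Kx$ satisfies $\|h(x,y,t)-b(t)\|\le\|K\|\omega(p)/\alpha$. Since $b$ is bounded away from zero on the boundary of $T$, condition \eqref{bd} holds for $p$ close to $\op$. Theorem~\ref{ivt} gives a point of $\Sigma$ with $t=Kx$, at which $y\in F(x)\cap G(x,p)$ and $\|x\|\le r$. In case (i), with $r$ and $\omega(p)$ small, we also have $\|x\|\le L\|y\|\le L\omega(p)$. \h

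The first consequence concerns variational inequalities whose set-valued term is neither monotone nor convex-valued.

\begin{Corollary}{\bf(set-valued variational inequalities).}
Let $A$ be a bounded, self-adjoint, and coercive operator on a Hilbert space. Let $F(x):=Ax+N(x;\Omega)$, where $N(\cdot;\Omega)$ is the normal cone to a closed convex set, and let $\oy\in F(\ox)$. If {\rm(A1)--(A3)} hold with $\kappa=0$ and $\ell<s_{k+2}$, then for $p$ near $\op$ problem \eqref{cp} has a solution with $\|\sigma(p)-\ox\|\le\omega(p)/s_1$.
\end{Corollary}
{\bf Proof}. Take the splitting at a level $\beta\in(\ell,s_{k+2})$ and a nonzero subspace $E\supset Y_1$ of dimension at most $k+1$. For $K:=\beta\pi_E$, the operators $A$ and $A+K$ are coercive with the constants $s_1$ and $\beta$. By Stampacchia's theorem, $F^{-1}$ and $(F+K)^{-1}$ are everywhere defined, single-valued, and Lipschitzian with moduli $1/s_1$ and $1/\beta$. Now apply Theorem~\ref{ge}(i). \h

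The second consequence shows that $s_2$ remains the exact threshold when the covering constant vanishes.

\begin{Corollary}{\bf(threshold without covering).}\label{deg}
Let $F\colon\R^n\to\R^n$ be strictly differentiable at $\ox$ and open at $(\ox,\oy)$, where $\oy=F(\ox)$. If $\ell<s_2$, then \eqref{cp} is stably solvable for every $G$ satisfying {\rm(A1)--(A3)} with $k=0$ and $\kappa=0$. If $\ell>s_2$, this fails for some such $G$.
\end{Corollary}
{\bf Proof}. Let $\ell<\alpha<s_2$. The singular value decomposition gives a rank-one matrix $K$ such that the least singular value of $\nabla F(\ox)+K$ exceeds $\alpha$. By the inverse function theorem, $F+K$ is strongly regular with modulus $\alpha^{-1}$, and Theorem~\ref{ge}(ii) applies. The second assertion follows from Theorem~\ref{sharp}. \h

For example, the cusp $(x_1,x_2)\mapsto(x_1,x_2^3+x_1x_2)$ and the complex square $z\mapsto z^2$ are both open at the origin, with nonzero local degree and zero covering constant. The cusp tolerates all small closed-valued perturbations with $\ell<1$. For the complex square, solvability is destroyed by perturbations whose size and Lipschitz modulus are both arbitrarily small.

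\section{Conclusions}\label{conc}

For smooth mappings between Hilbert spaces with surjective derivatives, the covering constant is the first in a sequence of exact solvability thresholds. Perturbations that are small in size and have values in $\C_k$ admit coincidence points for Lipschitz moduli below $s_{k+2}$, and may have none above it.

We have not treated the borderline case $\ell=s_{k+2}$. For nonsmooth $F$ and for non-Hilbert norms, Theorem~\ref{ge} gives only a sufficient condition. It would be interesting to know whether the exact thresholds in those settings have a coderivative description like that of the covering constant.

\end{document}
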